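# Overparameterization exacerbates spurious correlations monotonically, with sharp imbalance thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how worst-group error depends on model size in the linear setting of Sagawa, Raghunathan, Koh and Liang (2020). They proved that the max-margin classifier has worst-group error at least $2/3$ when the majority outnumbers the minority 2000 to 1 and the number of features is sufficiently large. We prove this bound at every model size at which the classifier exists, under weaker conditions on the data. We then show that, in the large-sample limit, the ratio of spurious to core weight strictly increases with model size, for every imbalance. So does the worst-group error, once it reaches $1/2$. Monotonicity yields the sharp constants. With unit core variance and vanishing spurious variance, the error reaches $2/3$ in large models from an imbalance of about 12.3 to 1, and at all interpolating sizes from about 28.7 to 1.

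## 1 Introduction

Models that fit their training data exactly can be accurate on average and still fail on groups in which a spurious correlation is reversed. Sagawa et al. (2020) observed that this failure worsens as models grow. To explain it, they introduced a linear setting with a core feature, a spurious feature, and $N$ noise features that can memorize the $n$ training points. Their main theorem assumes

$$
\frac{n_{\rm maj}}{n_{\rm min}}\ge 2000,\quad \sigma_{\rm core}^2\ge1,\quad \sigma_{\rm spu}^2\le\frac1{16\log(100n_{\rm maj})},\quad \sigma_{\rm noise}^2\le\frac{n_{\rm maj}}{600^2},\quad n_{\rm min}\ge100. \tag{1}
$$

It states that, for all $N$ beyond some $N_0$, the max-margin classifier has worst-group error at least $2/3$ with high probability. A companion statement shows that reweighted logistic regression does well at $N=0$.

That theorem compares two extremes. Its proof makes the noise vectors orthogonal to precision $n^{-6}$, which requires $N$ of order at least $n^{12}$. It leaves open where the failure begins, whether additional features aggravate it, and how much imbalance it needs.

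In this paper, we answer these questions for the max-margin classifier. We first remove $N_0$ and relax the conditions on the data (Theorem 1). We then prove that the limiting reliance on the spurious feature is strictly increasing in $N/n$, in the majority fraction, and in the core noise (Theorem 2). The same theorem shows that a limiting error above $1/2$ is possible exactly when the spurious feature is less noisy than the core feature. Finally, we identify the sharp replacements for the constant 2000 (Corollary 3).

The proofs begin with a standard Gaussian comparison, which reduces training to a four-dimensional optimization problem. The main new step is an inequality for the Gaussian distribution (Proposition 2) that determines how the solution of this problem moves.

## 2 Setup

**Training data.** We use the explicit-memorization setting of Sagawa et al. (2020). An example has a label $y\in\{\pm1\}$, an attribute $a\in\{\pm1\}$, and conditionally independent features

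$$
x_{\rm core}\sim\mathcal N(y,\sigma_{\rm core}^2),\qquad x_{\rm spu}\sim\mathcal N(a,\sigma_{\rm spu}^2),\qquad x_{\rm noise}\sim\mathcal N\Big(0,\frac{\sigma_{\rm noise}^2}{N}I_N\Big).
$$

Here $\sigma_{\rm core},\sigma_{\rm noise}>0$, $\sigma_{\rm spu}\ge0$ and $N\ge1$. The $n$ independent training points comprise $n_{\rm maj}$ with $a=y$ and $n_{\rm min}\ge1$ with $a=-y$. We write $p=n_{\rm maj}/n$ and $q=1-p$. The spurious-core information ratio is $r=\sigma_{\rm core}^2/\sigma_{\rm spu}^2\in(0,\infty]$.

**Model.** A *separator* is a vector $w=[w_{\rm core},w_{\rm spu},w_{\rm noise}]$ with $y\,w\cdot x\ge1$ on all training points. If one exists, $\hat w$ denotes the separator of least Euclidean norm. Its direction is the max-margin classifier. It is also the limit of logistic regression, reweighted or not, as regularization vanishes (Rosset et al., 2004).

**Metrics.** Define the normalized weights $u=w_{\rm core}/s$ and $v=w_{\rm spu}/s$, where

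$$
s^2=\sigma_{\rm core}^2w_{\rm core}^2+\sigma_{\rm spu}^2w_{\rm spu}^2+\sigma_{\rm noise}^2\|w_{\rm noise}\|^2/N.
$$

Every separator has $s>0$, because a noiseless spurious feature cannot fit both the majority and the minority. Let $\Phi$ and $\phi$ be the distribution function and density of $G\sim\mathcal N(0,1)$. The test error is $\Phi(-u-v)$ on the majority groups and $\Phi(v-u)$ on the minority groups. Thus the worst-group error is

$$\mathrm{Err}_{\rm wg}(w)=\Phi(|v|-u).$$

## 3 Theoretical analysis

### 3.1 Worst-group error is high at every interpolating size

**Theorem 1.** *There are absolute constants $C,c_0>0$ with the following property. Suppose that $\sigma_{\rm core}^2\ge1$ and*

$$
33\,\frac{n_{\rm min}}{n_{\rm maj}}+3.5\,\sigma_{\rm spu}^2+170\,\frac{\sigma_{\rm noise}^2}{n_{\rm maj}}\le1. \tag{2}
$$

*Then, for every $N\ge1$,*

$$
\mathbb P\big(\text{the data are separable and }\mathrm{Err}_{\rm wg}(\hat w)<2/3\big)\le Ce^{-c_0n}.
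$$

The data are almost surely separable when $N\ge n$. Under (1), the left side of (2) is below $0.031$. Condition (2) also permits a spurious variance that does not vanish with $n$. We will see that the coefficient 33 cannot be lowered to 28.

### 3.2 Larger models rely more on the spurious feature

Let

$$
\psi(t)=\mathbb E(t+G)_+=t\Phi(t)+\phi(t),\qquad F(t)=\mathbb E(t+G)_+^2=t\psi(t)+\Phi(t),\qquad h=\Phi/\psi .
$$

For real $u,v,\kappa$, set $t_1=\kappa-u-v$ and $t_2=\kappa-u+v$. A subscript $j$ on a function means evaluation at $t_j$. Define

$$
A=p\psi_1,\qquad B=q\psi_2,\qquad S=p\Phi_1+q\Phi_2,\qquad L=L(u,v,\kappa)=pF_1+qF_2 .
$$

When $N/n\to\gamma$, the classifier is described by

$$
\sigma_{\rm core}^2uS=A+B,\qquad \sigma_{\rm spu}^2vS=A-B,\qquad \sigma_{\rm core}^2u^2+\sigma_{\rm spu}^2v^2+L/\gamma=1. \tag{3}
$$

The separability threshold is

$$
\gamma_*=\inf\Big\{\frac{L(u,v,0)}{1-\sigma_{\rm core}^2u^2-\sigma_{\rm spu}^2v^2}\ :\ \sigma_{\rm core}^2u^2+\sigma_{\rm spu}^2v^2<1\Big\}\le\frac12 .
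$$

**Theorem 2.** *Let $p\in(1/2,1)$, $\sigma_{\rm core}>0$ and $\sigma_{\rm spu}\ge0$. For each $\gamma\in(0,\infty]$, system (3) has exactly one solution. This solution is continuous in $\gamma$ and has $u,v>0$. Write $\mathcal E=\Phi(v-u)$.*

*(a) Let $n\to\infty$ with $N/n\to\gamma\in[0,\infty]$ and $\sigma_{\rm noise}^2/n\to0$, while the other parameters converge to the values above. The probability of separability tends to $0$ if $\gamma<\gamma_*$ and to $1$ if $\gamma>\gamma_*$. In the second case, the normalized weights of $\hat w$ converge in probability to $(u,v)$. In particular,*

$$\hat w_{\rm spu}/\hat w_{\rm core}\to v/u,\qquad \mathrm{Err}_{\rm wg}(\hat w)\to\mathcal E .$$

*(b) The ratio $v/u$ is strictly increasing in each of $\gamma$, $p$ and $\sigma_{\rm core}$.*

*(c) If $\mathcal E\ge1/2$, then any increase in $\gamma$, $p$ or $\sigma_{\rm core}$ strictly increases $\mathcal E$. If $r\ge1$, the majority error $\Phi(-u-v)$ is strictly decreasing in $\gamma$.*

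*(d) If $r\le1$, then $\mathcal E<1/2$ for all $p$ and $\gamma$. If $r>1$, then $\mathcal E>1/2$ for all $\gamma>\gamma_*$ whenever*

$$\frac pq>\frac{1+1/r}{1-1/r}\cdot\frac{\psi(0)}{\psi(-2/\sigma_{\rm core})}.$$

So once the classifier is no better than chance on the minority, every further increase in $\gamma$ helps the majority and hurts the minority.

For comparison, reweighted logistic regression with $N=0$ has limiting worst-group error $\Phi(-1/\sigma_{\rm core})$, since it converges to $[2/\sigma_{\rm core}^2,0]$ (Sagawa et al., 2020, Appendix B.3). The error $\mathcal E$ is always strictly larger, because $v>0$ and $u\le1/\sigma_{\rm core}$.

We now specialize to the limit $\sigma_{\rm spu}\to0$ that (1) imposes. Let $z=\Phi^{-1}(2/3)\approx0.4307$. Let $t_0\in\mathbb R$ and $u_0>0$ be the unique roots of

$$
h(t_0)+h(t_0+2+2z)=2,\qquad u_0\big(h(-2u_0-z)+h(z)\big)=2 .
$$

Numerically, $t_0\approx-0.526$ and $u_0\approx0.590$. Define

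$$
I_1=\frac{\psi(t_0+2+2z)}{\psi(t_0)}\approx12.3,\qquad I_2=\frac{\psi(z)}{\psi(-2u_0-z)}\approx28.7 .
$$

**Corollary 3.** *Take $\sigma_{\rm core}=1$ and $\sigma_{\rm spu}=0$ in Theorem 2.*

*(a) If $p/q<I_1$, then $\mathcal E<2/3$ for every $\gamma$.*

*(b) If $I_1<p/q<I_2$, there is a $\gamma_0\in(\gamma_*,\infty)$ such that $\mathcal E<2/3$ for $\gamma<\gamma_0$ and $\mathcal E>2/3$ for $\gamma>\gamma_0$.*

*(c) If $p/q>I_2$, then $\mathcal E>2/3$ for every $\gamma>\gamma_*$.*

The two critical majority fractions are about $0.925$ and $0.966$, whereas (1) requires $0.9995$. Taking $p/q=28.5$ in (b) shows that Theorem 1 fails with 28 in place of 33.

### 3.3 The cost of memorization

We now describe the two main ingredients. Full proofs are in the appendix. Abbreviate

$$\mu=1/\sigma_{\rm core},\qquad \sigma=\sigma_{\rm spu},\qquad \lambda=\sigma_{\rm noise}^2/n,\qquad \chi=n/N .$$

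**Summarizing a separator.** The *summary* of $w$ is $\theta=(c,v,R,\kappa)$, where

$$c=\sigma_{\rm core}u,\qquad R=\frac{\sigma_{\rm noise}\|w_{\rm noise}\|}{s\sqrt n},\qquad \kappa=\frac1s .$$

It satisfies $c^2+\sigma^2v^2+\chi R^2=1$. For any $\theta$ we put $u=\mu c$ and

$$f(\theta)=\frac{\kappa}{\sqrt{R^2+\lambda(u^2+v^2)}} .$$

For the summary of $w$, this equals $\sqrt n/(\sigma_{\rm noise}\|w\|)$. Hence $\hat w$ maximizes $f$ among separators.

Sagawa et al. bound the norm by counting memorized points. Here the count is replaced by the asymptotically exact requirement $R\ge\sqrt L$. For $|\varepsilon|<1$, let

$$
K_\varepsilon=\big\{\theta:\ R,\kappa\ge0,\quad c^2+\sigma^2v^2+\chi R^2\le1,\quad \sqrt L\le R+\varepsilon(1+R)\big\}.
$$

Call $\theta$ *$\varepsilon$-optimal* if $\theta\in K_\varepsilon$ and $f(\theta)\ge(1-\varepsilon)f(\theta')$ for every $\theta'\in K_{-\varepsilon}$.

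**Proposition 1 (Cost of memorization).** *For $\varepsilon\in(0,1)$, each statement below holds with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$, where $C_\varepsilon,c_\varepsilon>0$ depend only on $\varepsilon$.*

*(i) The summary of every separator lies in $K_\varepsilon$.*

*(ii) For a given $\theta\in K_{-\varepsilon}$ with $\kappa>0$, some separator satisfies $\sqrt n/(\sigma_{\rm noise}\|w\|)\ge f(\theta)$.*

*(iii) If the data are separable, the summary of $\hat w$ is $\varepsilon$-optimal.*

The constants do not depend on $N$. This lets us deduce Theorem 1 from the first-order conditions for maximizing $f$ over $K_0$.

**Moving the two groups together.** Consider $\sigma=0$. The second equation in (3) then fixes $\psi_2/\psi_1=p/q$, and the first gives $v/u=\sigma_{\rm core}^2\,v(h_1+h_2)$. We will show that a larger $\gamma$ raises both $t_1$ and $t_2$. This raises $v$ but lowers $h_1+h_2$. The next proposition says that the product rises. Its statement about $T_-$ handles $\sigma>0$.

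**Proposition 2 (Two-group inequality).** *For $t_1<t_2$, let*

$$T_\pm=\tfrac12(t_2-t_1)(h_1\pm h_2).$$

*As functions of the two arguments $\psi_1>0$ and $\psi_2/\psi_1>1$, both $T_+$ and $T_-$ are strictly increasing in each argument.*

## 4 Related work

**Bounds on worst-group error.** Wang et al. (2022), Behnia et al. (2022) and Lai and Muthukumar (2024) bound class or group errors of interpolating classifiers on Gaussian mixtures, assuming dimension at least of order $n^2\log n$. Puli et al. (2023) obtain worse-than-chance minority error even with fewer features than samples, for a noiseless core feature and a sufficiently amplified spurious feature. Chaudhuri et al. (2023) study how the tails of the data govern the benefit of subsampling. Holstege et al. (2026) derive limits in essentially our setting for the max-margin classifier on whitened data, which is a different estimator.

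**Exact asymptotics.** Reducing max-margin classification to a few scalar equations is an established technique (Deng et al., 2019; Montanari et al., 2019), based on Gordon (1988) and Thrampoulidis et al. (2015). The closest work is Kini et al. (2021), who give limiting errors and separability thresholds for group-imbalanced Gaussian mixtures. Loureiro et al. (2021) treat general mixtures. Proposition 1 and Theorem 2(a) adapt this method, and we do not claim the method as new. Our contributions are the bound that is uniform in model size, the monotonicity of the solution, and the resulting thresholds. For regression, related formulas appear in Maity et al. (2022), Subramonian et al. (2024) and Bombari and Mondelli (2025).

**Gaussian inequalities.** The convexity of $1/h$ goes back to Sampford (1953). Differential equations of Riccati type are a standard route to such inequalities (see Segura, 2020), and Lemma 1 follows that route.

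## 5 Discussion

In the explicit-memorization setting, the harm from overparameterization does not require nearly orthogonal noise vectors. It can be present as soon as the data become separable, and the reliance on the spurious feature grows from there.

Our results have limits. The constants $C,c_0$ in Theorem 1 come from compactness and are not explicit. Monotonicity is proved for the limit with $\sigma_{\rm noise}^2=o(n)$. Below error $1/2$, we prove it for the weight ratio but not for the error. The range $0<\gamma<\gamma_*$, where reweighting matters, and the ReLU random-feature setting of Sagawa et al. remain to be analyzed.

## Appendix A. Gaussian inequalities

### A.1 Notation and one-point inequalities

Let $\zeta=\phi/\Phi$ and $M=1/h=t+\zeta$. Then $\zeta'=-\zeta M$ and $V:=M'=1-\zeta M$. The quantities $M$ and $V$ are the mean and variance of $t+G$ conditioned on being positive. Thus $0<V<1$, and $M$ increases from $0$ to $\infty$. In particular, $h=(\log\psi)'$ decreases from $\infty$ to $0$.

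**Lemma 1.** *The functions $M$ and $h$ are strictly convex, and $Q:=M^4+MM''-3V^2>0$.*

*Proof.* Let a dot denote $M\,\frac{d}{dt}$. Put $X=M^2$, $Z=MM''$ and $P=2V^2-Z$. Differentiation gives

$$
\dot X=2XV,\qquad \dot V=Z=(1-V)(X-V),\qquad \dot Z=Z(4V-X-1)+2V^2(1-V).
$$

Also $\dot\Phi=(1-V)\Phi$ and $(\psi M)^{\textstyle\cdot}=(1+V)\psi M$. Substituting these identities yields

$$
\big(\Phi(X-V)\big)^{\textstyle\cdot}=2\Phi XV,\qquad (\Phi P)^{\textstyle\cdot}=\Phi Z(X+V),\qquad (\psi MQ)^{\textstyle\cdot}=6\psi MV(X^2-V^2),
$$

where $\Phi$ and $\psi$ are evaluated at $t$ and act as factors.

Each differentiated quantity tends to $0$ as $t\to-\infty$, since $X$ and $V$ stay bounded there. The first identity therefore gives $X>V$, so $Z>0$. The second then gives $P>0$, so $h''=P/M^3>0$. The third gives $Q>0$. ∎

### A.2 Proof of Proposition 2

Write $\Delta=t_2-t_1$.

**Increasing $\psi_2/\psi_1$ with $\psi_1$ fixed.** Only $t_2$ moves, and it increases. Hence $T_-$ increases. By convexity of $h$,

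$$2\,\partial T_+/\partial t_2=h_1+h_2+\Delta h'(t_2)\ge2h_2>0.$$

**Increasing $\psi_1$ with $\psi_2/\psi_1$ fixed.** Let $\log\psi_1$ increase at unit speed. Then $t_j$ has speed $M_j$, so the derivative of $\Delta h_j$ is

$$h_j\,(M_2-M_1-\Delta V_j).$$

Since $M$ is strictly convex, this is positive for $j=1$ and negative for $j=2$. Hence $T_-$ increases.

Now add the two derivatives, using $M=t+\zeta$ and $1-V=\zeta M$. The derivative of $2T_+$ is

$$
\Delta(\zeta_1+\zeta_2)-(h_1+h_2)(\zeta_1-\zeta_2). \tag{4}
$$

Change variables to $\tau=-\log\zeta+\text{const}$, choosing the constant so that $t_1,t_2$ correspond to $-l,l$. Then $dt/d\tau=h$, and

$$
\Delta=\int_{-l}^lh\,d\tau,\qquad \frac{\zeta_1-\zeta_2}{\zeta_1+\zeta_2}=\tanh l,\qquad h-h_{\tau\tau}=\frac Q{M^5}>0 .
$$

Integrating by parts twice,

$$
\Delta-(h_1+h_2)\tanh l=\int_{-l}^l\Big(1-\frac{\cosh\tau}{\cosh l}\Big)(h-h_{\tau\tau})\,d\tau>0 .
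$$

Thus (4) is positive. ∎

## Appendix B. Reduction to four variables

### B.1 Proof of Proposition 1

We use Gaussian concentration for Lipschitz functions and the following form of Gordon's inequality. Let $\mathcal X$ and $\mathcal U\subset\mathbb R^n$ be compact. Let $b:\mathcal X\to\mathbb R^d$ and $\Psi:\mathcal X\times\mathcal U\to\mathbb R$ be continuous. If $\mathbf G,g,g'$ have independent standard Gaussian entries, then for every real $\tau$,

$$
\mathbb P\Big(\min_{\mathcal X}\max_{\omega\in\mathcal U}\{\omega^\top\mathbf Gb+\Psi\}<\tau\Big)\le2\,\mathbb P\Big(\min_{\mathcal X}\max_{\omega\in\mathcal U}\{\|b\|\,g\cdot\omega+\|\omega\|\,g'\cdot b+\Psi\}\le\tau\Big). \tag{5}
$$

See Gordon (1988) and Thrampoulidis et al. (2015, Theorem 3(i)). Gordon's comparison allows arbitrary index sets, so $b$ need not be injective.

In this proof, "w.h.p." means with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$. Put $\eta=\varepsilon/10$ and $\mathcal U=\{\omega\in\mathbb R^n:\omega\ge0,\ \|\omega\|=1\}$.

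Given $w$, let $\xi=\sigma_{\rm noise}w_{\rm noise}/(s\sqrt N)$ and $b=(c,\sigma v,\xi)$. Then $\|b\|=1$ and $\sqrt N\|\xi\|=\sqrt nR$. Let $\mathbf t\in\mathbb R^n$ have entries $t_1$ on majority points and $t_2$ on minority points. The margin constraints read $\mathbf t\le\mathbf Gb$, where the standard Gaussian matrix $\mathbf G\in\mathbb R^{n\times(N+2)}$ contains the centered and standardized vectors $yx$.

**A uniform lower bound.** Let $g$ be standard Gaussian in $\mathbb R^k$, with $k\le n$. We claim that w.h.p.

$$
\|(t\mathbf 1+g)_+\|\ge(1-\eta)\sqrt{kF(t)}-\eta\sqrt n\qquad\text{for all }t\in\mathbb R. \tag{6}
$$

For fixed $t$, the left side is 1-Lipschitz in $g$ and has second moment $kF(t)$. Its mean is therefore at least $\sqrt{kF(t)}-1$, and w.h.p. it is at least $\sqrt{kF(t)}-\eta\sqrt n/2$.

Choose a finite grid ending at $2/\eta$ such that $\sqrt F\le\eta/2$ at the first point and $\sqrt F$ changes by at most $\eta/2$ between neighbors. A union bound and monotonicity in $t$ give (6) for $t\le2/\eta$. For larger $t$, use $\|g\|\le\sqrt k+\eta\sqrt n$, which holds w.h.p., and

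$$t-1\ge(1-\eta)(t+1)\ge(1-\eta)\sqrt{F(t)}.$$

This proves (6). Applying it to the majority and to the minority gives, w.h.p. for all $t_1,t_2$,

$$\|(\mathbf t+g)_+\|\ge\sqrt n\big((1-\eta)\sqrt L-2\eta\big).$$

**Part (i).** For an integer $J$, let $\mathcal X_J$ be the compact set of $(c,v,\xi,\kappa)$ with

$$\|b\|=1,\qquad |v|\le J,\qquad 0\le\kappa\le J,\qquad \sqrt L\ge R+\varepsilon(1+R).$$

A separator in this set forces $\min_{\mathcal X_J}\max_{\mathcal U}\omega\cdot(\mathbf t-\mathbf Gb)\le0$.

Consider the right side of (5). W.h.p. the first two coordinates of $g'$ have norm at most $\eta\sqrt n$, and the rest have norm at most $\sqrt N+\eta\sqrt n$. Then $g'\cdot b\ge-\sqrt n(R+2\eta)$. On $\mathcal X_J$, the uniform lower bound shows that $(\mathbf t+g)_+\ne0$. The inner maximum is therefore

$$
\|(\mathbf t+g)_+\|+g'\cdot b\ \ge\ \sqrt n\big((1-\eta)\sqrt L-R-4\eta\big)\ \ge\ \varepsilon\sqrt n/2 .
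$$

Apply (5) with $\tau=\varepsilon\sqrt n/4$. The resulting bound does not depend on $J$, and the sets $\mathcal X_J$ increase. Letting $J\to\infty$ proves (i).

**Part (ii).** Put $\rho=\sqrt\chi R\le1$. Write $\mathbf G=[\mathbf G_1,\mathbf G_2,\mathbf G']$ and $\mathbf d=\mathbf t-c\mathbf G_1-\sigma v\mathbf G_2$. It suffices to find $\xi$ with $\|\xi\|\le\rho$ and $\mathbf G'\xi\ge\mathbf d$. The vector $w=[u,v,\sqrt N\xi/\sigma_{\rm noise}]/\kappa$ is then the required separator.

By the minimax theorem on the ball and the simplex, followed by rescaling, such a $\xi$ exists if

$$
\min_{\omega\in\mathcal U}\ \max_{\|\xi\|=\rho}\ \{\omega^\top\mathbf G'\xi-\omega\cdot\mathbf d\}\ge0 .
$$

Apply (5) to $\mathbf G'^\top$, conditionally on $\mathbf d$. The comparison problem has value at least

$$\rho\|g'\|-\|(\mathbf d-\rho g)_+\|.$$

The first term is w.h.p. at least $\sqrt n(R-\eta)$. Unconditionally, $\mathbf d-\rho g$ is Gaussian with mean $\mathbf t$ and covariance $(c^2+\sigma^2v^2+\rho^2)I\preceq I$. By Jensen's inequality and concentration, $\|(\mathbf d-\rho g)_+\|\le\sqrt n(\sqrt L+\eta)$ w.h.p. Since $R-\sqrt L\ge\varepsilon$, the comparison value is positive w.h.p.

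**Part (iii).** On $K_{-\varepsilon}$ we have $\kappa\le|u|+|v|+R$, because $F(t)\ge t_+^2$. Since $\lambda>0$, the function $f$ is bounded there. If its supremum is positive, apply (ii) to a point within a factor $1-\varepsilon$ of the supremum, and combine this with (i). If the supremum is zero or the set is empty, (i) suffices. ∎

### B.2 Limits of nearly optimal points

Call $\theta'$ *strictly feasible* if $\kappa'\ge0$, $R'>\sqrt{L'}$ and $c'^2+\sigma^2v'^2+\chi R'^2<1$.

**Lemma 2.** *Let a sequence of parameters converge to $(p,\mu,\sigma,\lambda,\chi)\in(1/2,1]\times[0,\infty)^3\times[0,\infty]$. Let $\theta_k$ be $\varepsilon_k$-optimal for the $k$th parameters, with $\varepsilon_k\to0$.*

*(a) If $\theta'$ is strictly feasible for the limiting parameters, then $\liminf f(\theta_k)\ge f(\theta')$.*

*(b) If $\theta_k\to\theta\in\mathbb R^4$, then $\chi<\infty$, $\kappa\ge0$ and $R^2=L$. Moreover, for some $\ell\in[0,\lambda]$,*

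$$
c\,(S+\ell\mu^2)=\mu(A+B),\qquad v\,(\sigma^2S+\ell)=A-B,\qquad c^2+\sigma^2v^2+\chi L=1. \tag{7}
$$

*Proof.* Part (a) holds because $\theta'\in K_{-\varepsilon_k}$ for large $k$.

For (b), passing to the limit gives $\kappa\ge0$ and $R\ge\sqrt L>0$, hence $\chi<\infty$. Both constraint functions

$$g_1=\tfrac12(c^2+\sigma^2v^2+\chi R^2-1),\qquad g_2=\tfrac12(L-R^2)$$

are nonpositive at $\theta$. No direction has positive derivative for $f$ and negative derivative for every active $g_j$, since a short step in that direction would contradict (a). Gordan's theorem of the alternative therefore gives

$$\beta_0\nabla f=\beta_1\nabla g_1+\beta_2\nabla g_2,$$

where the $\beta_j$ are nonnegative, not all zero, and vanish for inactive constraints.

Let $\nu^2=R^2+\lambda(u^2+v^2)$. Since $F'=2\psi$, the $\kappa$-coordinate reads $\beta_0/\nu=\beta_2(A+B)$. If $\beta_2=0$, then $\beta_0=0$, so $g_1$ is active with zero gradient. This is impossible. We may thus take $\beta_2=1$, and $L=R^2$.

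The function $f$ is homogeneous of degree zero, so $\theta\cdot\nabla f=0$. Also $\theta\cdot\nabla g_2=At_1+Bt_2-L=-S$. Therefore

$$\beta_1(c^2+\sigma^2v^2+\chi R^2)=S>0.$$

It follows that $g_1$ is active and $\beta_1=S$.

The $R$-coordinate now gives $\kappa(A+B)/\nu^2=1-\chi S$, which consequently lies in $[0,1]$. With $\ell=\lambda(1-\chi S)$, the $c$- and $v$-coordinates are the first two equations of (7). ∎

Every solution of (7) or (3) has $v>0$. Indeed, $v\le0$ would give $t_1\ge t_2$ and $A>B$, contrary to the second equation. In particular, $A\ge B$.

## Appendix C. Proof of Theorem 1

By Proposition 1(iii), it suffices to find an absolute $\varepsilon>0$ such that, under the hypotheses, no $\varepsilon$-optimal point has $|v|-u<z$. Suppose there is none. Take counterexamples $\theta_k$ with $\varepsilon_k\to0$, and pass to a subsequence along which the parameters converge. The limit satisfies $\mu\le1$ and

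$$
33q/p+3.5\sigma^2+170\lambda/p\le1. \tag{8}
$$

**The counterexamples are bounded.** We have $|c_k|\le1$, $|v_k|\le1+z$ and $\kappa_k\le\sqrt{L_k}+3$. If the sequence were unbounded, then $R_k\to\infty$ along a subsequence. This would give $\chi=0$ and $\limsup f(\theta_k)\le1$.

However, $\theta'=(0,\frac32,1,\frac32)$ would then be strictly feasible, since $\frac94\sigma^2<1$ and $L'\le\frac12+10q<1$. As $\lambda\le1/170$, it has $f(\theta')>1$. This contradicts Lemma 2(a).

We therefore obtain a solution of (7) with $\kappa\ge0$ and $0<v\le u+0.431$.

**Bounding the spurious weight.** Put $m=\kappa-u$ and

$$H(m,v)=\frac2{h(m-v)+h(m+v)}=\frac2{h_1+h_2}.$$

By Lemma 1, $H$ strictly increases in $m$ and strictly decreases in $v>0$. Since $A\ge B$ and $h_1\ge h_2$,

$$S=Ah_1+Bh_2\ge(A+B)/H.$$

Equations (7) and $\mu\le1$ now give $0\le u\le\min(1,H)$.

Suppose that $H\le0.58$. Then $m\ge-0.58$ and $v\le1.011$, so

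$$h_1+h_2\le h(-1.6)+h(0.43)<2.36+1.03 .$$

This gives $H>0.58$, a contradiction. Hence $H>0.58$, and

$$v(h_1+h_2)\le\frac{2(u+0.431)}H<3.49 .$$

By convexity of $h$,

$$\frac{\psi_2}{\psi_1}=\exp\int_{t_1}^{t_2}h\le e^{v(h_1+h_2)}<32.8 .$$

**Bounding the majority term.** If $t_1\le-2$, then $u\le2/h(-2)<0.75$, because $h(-2)>2.67$. But then $t_1\ge-2u-0.431>-2$. Hence $t_1>-2$, and $A>p\,\psi(-2)>0.00849\,p$. Since $v\le1.431$, we get $v/A<169/p$.

**Conclusion.** Divide the second equation of (7) by $A$, and use $S/A\le h_1+h_2$:

$$
1=\frac BA+\sigma^2v\frac SA+\frac{v\ell}A\le32.8\,\frac qp+3.49\,\sigma^2+169\,\frac\lambda p<1 .
$$

The last inequality follows from (8). This contradiction proves the theorem. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 3

Throughout, $\chi=1/\gamma$ and $\alpha=(A+B)/S$. Note that $\alpha$ is a weighted average of $M_1$ and $M_2$. The first equation of (3) says that $u=\mu^2\alpha>0$.

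### D.1 Existence and uniqueness

**Uniqueness.** Take two solutions with the same $\chi\ge0$, and mark the second with tildes. Put $R=\sqrt L$ and $\tilde R=\sqrt{\tilde L}$. Let $J$ equal $1$ or $2$ with probabilities $p$ and $q$, independently of $G$, and let $Y=(t_J+G)_+$. Then $\mathbb EY^2=R^2$ and $\mathbb E[YG]=S$. Using (3) and two applications of Cauchy–Schwarz,

$$
\begin{aligned}
R\tilde R&\ge\mathbb E[Y(\tilde t_J+G)_+]\ \ge\ \mathbb E[Y(\tilde t_J+G)]\\
&=(A+B)\tilde\kappa+S\,(1-\sigma_{\rm core}^2u\tilde u-\sigma^2v\tilde v)\\
&\ge(A+B)\tilde\kappa+S\chi R\tilde R .
\end{aligned}
$$

When the two solutions coincide, every step is an equality. Consequently

$$\frac{\tilde\kappa}{\tilde R}\le\frac{(1-\chi S)R}{A+B}=\frac\kappa R .$$

By symmetry the two ratios are equal, so every step above is again an equality. Equality in the second step forces $\tilde t_j\ge t_j$ for $j=1,2$. By symmetry $\tilde t_j=t_j$, and these values determine $v$, $u$ and $\kappa$.

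**A curve of solutions.** For $v>0$ and $t_2=t_1+2v$, the second equation of (3) reads

$$
\frac qp=\frac{\psi_1-\sigma^2v\Phi_1}{\psi_2+\sigma^2v\Phi_2}=\frac{\psi_1}{\psi_2}\cdot\frac{1-\sigma^2vh_1}{1+\sigma^2vh_2}. \tag{9}
$$

Consider the right side where it is positive. Its first form has negative derivative in $v$ at fixed $t_1$. Its second form has positive derivative in $t_1$ at fixed $v$, because $h'<0$. As $t_1$ varies, its positive values fill $(0,1)$, because $h$ runs from $\infty$ to $0$.

Thus (9) defines a smooth function $t_1(v,p)$, strictly increasing in $v$ and strictly decreasing in $p$. Setting $u=\mu^2\alpha$ and $\kappa=t_1+u+v$ solves the first two equations of (3). The third becomes

$$
\chi=\Xi(v):=\frac{1-\mu^2\alpha^2-\sigma^2v^2}{L}. \tag{10}
$$

As $v\downarrow0$, we have $t_1\to-\infty$, since a finite limit would give $q/p=1$ in (9). Hence $\alpha\to0$, $L\to0$ and $\Xi\to\infty$.

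For large $v$, we have $\Xi<0$. This is immediate if $\sigma>0$. If $\sigma=0$, then $t_2\to\infty$, so (9) gives $t_1\to\infty$ and $\alpha\to\infty$.

Let $v_\infty$ be the first zero of $\Xi$. By uniqueness, $\Xi$ takes each nonnegative value at most once. It is therefore a continuous, strictly decreasing bijection from $(0,v_\infty]$ onto $[0,\infty)$, and it is negative beyond $v_\infty$. This proves existence and continuity. It also shows that $v$, $t_1$ and $t_2$ strictly increase with $\gamma$.

### D.2 Convergence: part (a)

By Proposition 1(iii), we may choose $\varepsilon_n\to0$ so slowly that, with probability tending to one, either the data are not separable or the summary of $\hat w$ is $\varepsilon_n$-optimal. Consider any sequence $\theta_n$ of $\varepsilon_n$-optimal points.

**The sequence is bounded.** We have $L\ge qF(\kappa+|v|-\mu)$. An unbounded sequence would therefore have $R_n\to\infty$ along a subsequence, and $\chi=0$. There are two cases for the limiting $\sigma$.

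- If $\sigma>0$, then $v_n$ is bounded, so $\limsup f(\theta_n)\le1$. Take $\theta'=(\frac12,\,0,\,\sqrt{m^2+2},\,m+\frac\mu2)$.
- If $\sigma=0$, Cauchy–Schwarz gives $L\ge p(t_1)_+^2+q(t_2)_+^2\ge4pq(\kappa-u)_+^2$. So $\limsup f(\theta_n)\le(4pq)^{-1/2}$. Take $\theta'=(\frac12,\,(p-q)m,\,\sqrt{4pqm^2+2},\,m+\frac\mu2)$.

In both cases $\theta'$ is strictly feasible, because $F(t)\le t^2+1$. For large $m$, the value $f(\theta')$ exceeds the stated bound. This contradicts Lemma 2(a).

**Identifying the limit.** By Lemma 2(b) with $\lambda=0$, every limit point solves (3) with $\gamma>0$ and $\kappa\ge0$. Since $L$ strictly increases in $\kappa$, the third equation of (3) shows that any solution satisfies

$$
\kappa\ge0\ \Rightarrow\ \gamma\ge\gamma_*,\qquad\quad \kappa>0\ \Rightarrow\ \gamma>\gamma_* . \tag{11}
$$

If $\gamma<\gamma_*$, there are thus no $\varepsilon_n$-optimal points for large $n$. The probability of separability then tends to zero.

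If $\gamma>\gamma_*$, choose $(c,v)$ with $c^2+\sigma^2v^2+\chi L(\mu c,v,0)<1$. Taking $\kappa>0$ small and $R$ slightly above $\sqrt L$ gives a strictly feasible point. Proposition 1(ii) then gives separability with probability tending to one. By uniqueness, every sequence of $\varepsilon_n$-optimal points converges to the solution of (3). This proves (a), and it shows that $\kappa\ge0$ whenever $\gamma>\gamma_*$.

### D.3 Monotonicity: parts (b) and (c)

Along the curve (9), put $D=v/\alpha$, so that $v/u=\sigma_{\rm core}^2D$. Equation (9) says that

$$p\Phi_1(M_1-\sigma^2v)=q\Phi_2(M_2+\sigma^2v).$$

Inserting these relative weights into the average $\alpha$ gives

$$
\alpha=\frac{2-\sigma^2v(h_1-h_2)}{h_1+h_2},\qquad D=\frac{T_+}{2-\sigma^2T_-}. \tag{12}
$$

The last denominator is positive because $\alpha>0$. Also $\sigma^2D=(A-B)/(A+B)<1$, so

$$
\frac BA=\frac{1-\sigma^2D}{1+\sigma^2D},\qquad \frac{\psi_2}{\psi_1}=\frac pq\cdot\frac{1-\sigma^2D}{1+\sigma^2D}. \tag{13}
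$$

**Model size.** Take two points on the curve with $v<\tilde v$, and suppose that $\tilde D\le D$. We have $\tilde\psi_1>\psi_1$ by Section D.1, and $\tilde\psi_2/\tilde\psi_1\ge\psi_2/\psi_1$ by (13). Proposition 2 gives $\tilde T_\pm>T_\pm$. Then (12) gives $\tilde D>D$, a contradiction. So $D$ strictly increases with $v$, and therefore with $\gamma$.

**Majority fraction.** Fix $v$ and raise $p$. Both $t_j$ decrease, and weight shifts to the smaller of the $F_j$, so $L$ decreases. By Lemma 1, both $h_1+h_2$ and $h_1-h_2$ increase. Hence $\alpha$ decreases by (12), and $D$ increases.

By (10), $\Xi(v)$ strictly increases wherever it was nonnegative. The solution at the same $\gamma$ therefore has a larger $v$, which increases $D$ further.

**Core noise.** Raising $\sigma_{\rm core}$ leaves the curve (9) unchanged and strictly raises $\Xi$. At fixed $\gamma$, it therefore increases $v$, $D$ and $v/u=\sigma_{\rm core}^2D$. This completes (b).

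**Group errors.** In all three comparisons, both factors of

$$v-u=v\,(1-u/v)$$

strictly increase. If $\mathcal E\ge1/2$, both are nonnegative to begin with, so their product strictly increases.

For the majority error, note that

$$\alpha+\sigma^2v=\frac{2A}S=\frac2{h_1+(B/A)h_2}.$$

This strictly increases with $\gamma$, because both $h_j$ decrease and $B/A$ is nonincreasing by (13). If $r\ge1$, it follows that

$$u+v=\mu^2(\alpha+\sigma^2v)+(1-1/r)\,v$$

strictly increases. This proves (c).

### D.4 The information ratio: part (d)

If $r\le1$, then $v/u=r\sigma^2D<1$, so $\mathcal E<1/2$.

Now let $r>1$ and $\gamma>\gamma_*$, and suppose that $v\le u$. Since $u\le\mu$ and $\kappa\ge0$, we have $t_1\ge-2\mu$ and $t_2-t_1\le2\mu$. As $h$ is positive and decreasing,

$$\psi_2/\psi_1\le\psi(0)/\psi(-2\mu).$$

Moreover, $\sigma^2D=(v/u)/r\le1/r$. Substituting both bounds in (13) contradicts the assumed lower bound on $p/q$. This completes the proof of Theorem 2. ∎

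### D.5 Proof of Corollary 3

Here $\mu=1$ and $\sigma=0$. Along the curve (9), we have $\psi_2/\psi_1=p/q$ and $u=\alpha=H(m,v)$, with $m=\kappa-u$ and $H$ as in Appendix C. Both $m$ and $u$ strictly increase in $v$, and both strictly decrease in $p$ at fixed $v$.

**Part (a).** For $p/q=I_1$, the point with $t_1=t_0$, $u=1$ and $v=1+z$ solves (3) at $\gamma=\infty$. Its error is exactly $2/3$. Theorem 2(c) now gives (a). It also gives $\mathcal E>2/3$ at $\gamma=\infty$ whenever $p/q>I_1$.

For the remaining parts, put $v_0=u_0+z$. By definition, $H(-u_0,v_0)=u_0$. When $p/q=I_2$, the curve passes through $(m,v,u)=(-u_0,v_0,u_0)$.

**Part (b).** For $p/q<I_2$, the point of the curve with $v=v_0$ has $m>-u_0$ and $u>u_0$. Thus $\kappa>0$ and $v-u<z$.

Since $p/q>I_1$, we have $v_\infty>1+z>v_0$. This point therefore solves (3) for a finite $\gamma$, and $\gamma>\gamma_*$ by (11). The error is below $2/3$ there and above $2/3$ at $\gamma=\infty$. Continuity and Theorem 2(c) give a unique crossing $\gamma_0\in(\gamma_*,\infty)$.

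**Part (c).** Let $p/q>I_2$ and $\gamma>\gamma_*$, so that $\kappa\ge0$. Suppose that $v-u\le z$.

If $u<u_0$, then $m>-u_0$ and $v<v_0$. This gives $u=H(m,v)>u_0$, which is impossible. Hence $u\ge u_0$. Since $p/q>I_2$, this forces $v>v_0$. By Section D.3, $D=v/u$ increases in both $v$ and $p$, so

$$\frac vu>\frac{v_0}{u_0}=1+\frac z{u_0}\ge1+\frac zu .$$

Thus $v-u>z$, a contradiction. ∎
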